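\documentclass[]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ex}{{\bf E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{{\bf 1}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Hiding Many Satisfying Assignments: How Much Better than Two?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simple way to generate satisfiable $k$-SAT formulas is to fix some truth assignments and draw clauses uniformly from those that all of them satisfy. Achlioptas, Jia and Moore found that this conceals a complementary pair from standard solvers much better than it conceals one assignment. We ask how much can be gained by hiding $t$ assignments, arranged as well as possible. Each variable draws its $t$ values independently from a distribution of our choice, symmetric under complementation, and the number $n$ of variables tends to infinity. Let $r_k(t)$ be the highest density at which some such choice makes the formulas look like random $k$-SAT to low-degree tests, in the sense that the low-degree likelihood ratio stays bounded. We prove that $r_3(t)=\Theta(t^2/\log^2 t)$, whereas $r_k(t)=2^{\Theta(t)}$ for every fixed $k\ge4$. The upper bounds come with a polynomial-time test that works against every set of $t$ assignments. The lower bounds come from two algebraic constructions, and hold against tests of degree up to a small constant times $n$.
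\end{abstract}

\section{Introduction}

A solver that cannot prove unsatisfiability is best tested on formulas known to have a solution. The easiest way to obtain them is to choose the solution first, draw random clauses, and discard those that it violates. The drawback is that the surviving clauses give the solution away, since its true literals occur more often than its false ones.

Achlioptas, Jia and Moore~\cite{ajm} removed this bias without changing the generator. They hid a second assignment, the complement of the first, and discarded the clauses violated by either. In their experiments these ``2-hidden'' formulas were about as hard as ordinary random, or ``0-hidden,'' formulas. However, the cancellation is only of first order. Two literals in the same clause still tend to have opposite hidden values, and for 3-SAT this correlation becomes visible at density $3/2$; see~\cite{kmz} and Section~\ref{sec:lowdeg}.

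Most later work has therefore changed the generator, weighting each clause by the number of its true literals~\cite{barthel,jms,kmz}. Weights that imitate parity defeat statistical query algorithms even with a superlinear number of clauses~\cite{fpv}. Generators with several prescribed solutions have been proposed by Liu, Luo and Yue~\cite{lly} and by Zhao et al.~\cite{zhao}. Recently, Ahmadi et al.~\cite{ahmadi} used linear codes to plant several solutions of arbitrary geometry, with statistical query lower bounds. They take the geometry of the solutions as given, and tailor a nonuniform distribution of clauses to it.

In this paper we keep the uniform generator and ask how far the idea of~\cite{ajm} can be carried. If a second assignment cancels the bias of the first, can further assignments cancel the correlation left by the pair? \emph{Up to what density can $t$ assignments conceal one another?} It is not obvious that anything is gained. Each new assignment forbids more clauses and so leaves a trace of its own, and we will see that any number of independent complementary pairs does exactly as well as one pair. To our knowledge, it was not known whether for fixed $k$ the attainable density is even unbounded in $t$. We determine it up to a constant factor for 3-SAT, and up to a constant in the exponent for longer clauses.

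Throughout, $k\ge3$, $t$ and the density $r$ are fixed, and $n\to\infty$. A clause is an ordered $k$-tuple of the $2n$ literals, with repetitions permitted. A formula consists of $m=\lfloor rn\rfloor$ independent clauses. In a 0-hidden formula they are uniform, and in a formula \emph{hiding} $A_1,\dots,A_t$ they are uniform among the clauses satisfied by every $A_a$. A \emph{design} is a probability distribution $\mu$ on $\{0,1\}^t$ that is invariant under the complementation $u\mapsto\bar u$. We obtain a \emph{$\mu$-hidden formula} by letting each variable draw its $t$ values independently from $\mu$, and hiding the resulting assignments. For instance, 2-hidden formulas correspond to the uniform distribution on $\{01,10\}$.

We measure concealment by low-degree tests~\cite{hopkins,kunisky}. A real function of the formula has \emph{degree} at most $D$ if it is a sum of functions each depending on at most $D$ of the $m$ clauses. We call $\mu$ \emph{quiet} at density $r$ if there are constants $\delta,C>0$ such that, for all large $n$,
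\begin{equation}\label{eq:quiet}
|\ex_\mu[f]|\le C\,\ex_0[f^2]^{1/2}\qquad\text{for every $f$ of degree at most $\delta n$,}
\end{equation}
where the expectations are over $\mu$-hidden and 0-hidden formulas respectively. Thus the hidden assignments shift the mean of such a statistic by only a bounded number of standard deviations. Let $r_k(t)$ be the supremum of the densities at which some design on $\{0,1\}^t$ is quiet.

\begin{theorem}\label{thm:main}
There are constants $c,c'>0$, and $c_k>0$ for each $k\ge4$, such that for all $t\ge2$,
\[
c\,\frac{t^2}{\log^2t}\le r_3(t)\le c'\,\frac{t^2}{\log^2t}
\qquad\text{and}\qquad
2^{c_kt}\le r_k(t)\le 4^{t+k}\quad(k\ge4)\enspace.
\]
\end{theorem}

The upper bounds do not depend on the restriction to low-degree tests, or on the way the assignments are chosen.

\begin{theorem}\label{thm:test}
There is a constant $c''$ for which the following holds. Suppose that $r\ge49\cdot4^{t+k}$, or that $k=3$, $t\ge2$ and $r\ge c''t^2/\log^2t$. Then there is a polynomial-time test that rejects a 0-hidden formula with probability $1-o(1)$ and, for every choice of $A_1,\dots,A_t$, accepts a formula hiding them with probability $1-o(1)$.
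\end{theorem}

So the uniform generator can be made quiet at any constant density, purely by the choice of what it hides. At a large density $r$ this takes $\Theta(\log r)$ assignments for each fixed $k\ge4$, but $\Theta(\sqrt r\log r)$ for $k=3$.

Quietness bears on solvers as follows. By Hoeffding's inequality and a union bound, with high probability no assignment satisfies more than a fraction $1-2^{-k}+r^{-1/2}$ of the clauses of a 0-hidden formula. A solver that does better on $\mu$-hidden formulas is therefore a test, and~\eqref{eq:quiet} is the standard evidence that no efficient test has vanishing error. It is only evidence: we prove no lower bound against all polynomial-time algorithms. Also, $\delta$ and $C$ depend on $\mu$ and $r$, and tests with a constant error probability are not excluded.

In Section~\ref{sec:picture} we reduce both theorems to an extremal problem about the correlation between two literals of a clause. This step follows known methods~\cite{bbkmw,kunisky}. The new work is in the two sections after it. In Section~\ref{sec:limits} we show that the correlation is always at least $2^{-t-k}$, and at least of order $(\log t)/t$ for 3-SAT. In Section~\ref{sec:designs} we construct designs whose correlation is $O((\log t)/t)$ for $k=3$ and exponentially small for $k\ge4$.

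\section{A picture of a random clause}
\label{sec:picture}

In this section we show that the density up to which a design is quiet is governed by one eigenvalue.

\subsection{Bias and correlation}

The \emph{type} of a literal is the vector in $\{0,1\}^t$ of its values under the hidden assignments. For any $A_1,\dots,A_t$, the distribution of the type of a uniformly random literal is a design. Call a $k$-tuple of types \emph{allowed} if in every coordinate at least one of them is $1$, and let $\psi$ be the indicator of this property. Given a design $\mu$, let $Z=Z(\mu)$ be the probability that $k$ independent types are allowed, and let $\nu$ be $\mu^k$ conditioned on this event. A tuple with $u_2=\bar u_1$ is always allowed, so
\begin{equation}\label{eq:Z}
2^{-t}\le\sum_u\mu(u)^2\le Z\le1-2^{-k}\enspace.
\end{equation}
In particular, the generator needs at most $2^t$ trials per clause on average.

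For real functions $g,h$ of a type, write $\mu(g)$ for the mean of $g$ and $\|g\|$ for its norm in $L^2(\mu)$, and put
\[
B(g,h)=\ex_\nu[g(u_1)h(u_2)]-\mu(g)\mu(h)=\langle g,Kh\rangle\enspace.
\]
This defines a symmetric operator $K$ on $L^2(\mu)$. We use two measures of its size,
\[
\lambda=\max_{\|g\|,\|h\|\le1}|B(g,h)|
\qquad\text{and}\qquad
\kappa=\max_{\|g\|_\infty,\|h\|_\infty\le1}|B(g,h)|\enspace.
\]
Clearly $\kappa\le\lambda$. We call $\mu$ \emph{regular} if the marginals of $\nu$ equal $\mu$, so that literals of all types are equally likely to occur. For a regular design it suffices to maximize over $g,h$ of mean zero in the definition of $\lambda$.

\subsection{Low-degree tests}
\label{sec:lowdeg}

The first half of the next proposition is the Kesten--Stigum bound for low-degree tests. Kunisky~\cite{kunisky}, extending~\cite{bbkmw}, proved it for hypergraph block models. We adapt the argument, since our variables have signs and nonuniform types.

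\begin{proposition}\label{prop:ks}
If $\mu$ is regular and $k(k-1)r\lambda^2<1$, then $\mu$ is quiet at density $r$. Conversely, if $\mu$ is quiet at density $r>0$, then it is regular and $k(k-1)r\lambda^2\le4$.
\end{proposition}

\begin{proof}
Given the types ${\bf u}$ of the variables, let $L_{\bf u}(c)$ be the ratio of the probability of the clause $c$ to its uniform probability. The likelihood ratio of a formula is $\ex_{\bf u}\prod_{i=1}^m\bigl(1+(L_{\bf u}(c_i)-1)\bigr)$. Expand the product. Terms involving different sets of clauses are orthogonal under $\ex_0$, and those involving more than $\delta n$ clauses are orthogonal to every function of degree at most $\delta n$. Hence the square of the best constant in~\eqref{eq:quiet} is
\begin{equation}\label{eq:norm}
\sum_{j\le\delta n}\binom mj\,\ex[(\Psi-1)^j]\enspace,\qquad\text{where}\quad
\Psi=\ex_c[L_{\bf u}(c)L_{{\bf u}'}(c)]\enspace.
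\end{equation}
Here $c$ is uniform and ${\bf u},{\bf u}'$ are independent. Each term of the sum is a squared norm, and so is nonnegative. Let $\rho$ be the joint distribution of the two types that ${\bf u}$ and ${\bf u}'$ give to a random literal, and let $\rho_1,\rho_2$ be its marginals. Then
\[
\Psi=\frac{\ex_{\rho^k}[\psi(u_1,\dots,u_k)\,\psi(u'_1,\dots,u'_k)]}{Z(\rho_1)Z(\rho_2)}\enspace,
\]
and $0\le\Psi\le2^t$ by~\eqref{eq:Z}.

We expand $\Psi$ around $\rho=\mu\otimes\mu$, working in $L^2(\mu\otimes\mu)$. Let $\chi$ be the norm of $\rho/(\mu\otimes\mu)-1$. Let $\mathcal W$ be the space of functions that have mean zero in each argument and are unchanged when both arguments are complemented. We have an orthogonal decomposition
\[
\rho/(\mu\otimes\mu)=1+\alpha_1(u)+\alpha_2(u')+\Delta(u,u')\enspace,\qquad\Delta\in\mathcal W\enspace.
\]
Thus $\|\Delta\|\le\chi$ and $\rho=\rho_1\otimes\rho_2+\Delta'\cdot(\mu\otimes\mu)$, where $\Delta'=\Delta-\alpha_1\otimes\alpha_2=\Delta+O(\chi^2)$ also has mean zero in each argument. Substitute this for each of the $k$ copies of $\rho$. The term without $\Delta'$ is $1$. If $(1+\beta)\mu$ is the marginal of $\nu$, the terms linear in $\Delta'$ sum to $k\langle\Delta',\beta_1\otimes\beta_2\rangle$ with $\beta_1,\beta_2=\beta+O(\chi)$. The quadratic terms sum to $\binom k2\langle\Delta',(K\otimes K)\Delta'\rangle+O(\chi^3)$. Therefore
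\begin{align}
\Psi-1&=k\langle\Delta,\beta\otimes\beta\rangle+O(\chi^2)&&\text{in general,}\label{eq:lin}\\
\Psi-1&=\binom k2\langle\Delta,(K\otimes K)\Delta\rangle+O(\chi^3)&&\text{if $\mu$ is regular.}\label{eq:quad}
\end{align}

The function $\rho/(\mu\otimes\mu)-1$ is an average of $n$ independent, bounded, centered vectors, one for each variable. Their covariance is the orthogonal projection onto the mean-zero functions that are unchanged by complementing both arguments. So $\sqrt n\,\Delta$ converges in distribution to a standard Gaussian vector in $\mathcal W$. Moreover, Bernstein's inequality, applied to a finite net of directions, shows that for every $\epsilon>0$ there are $\eta,C'>0$ with
\begin{equation}\label{eq:tail}
\Pr[\chi>s]\le C'e^{-(1-\epsilon)ns^2/2}\qquad\text{for }0\le s\le\eta\enspace.
\end{equation}

Suppose that $\mu$ is regular and $k(k-1)r\lambda^2<\theta<1-\epsilon$. If $\eta$ is small enough and $\chi\le\eta$, then~\eqref{eq:quad} gives
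\[
\sum_j\binom mj|\Psi-1|^j\le e^{m|\Psi-1|}\le e^{\theta n\chi^2/2}\enspace.
\]
By~\eqref{eq:tail}, the event $\chi\le\eta$ thus contributes $O(1)$ to~\eqref{eq:norm}. The event $\chi>\eta$ has probability $e^{-\Omega(n)}$, and on it the sum over $j\le\delta n$ is at most $(e2^tr/\delta)^{\delta n}$. For small $\delta$ its contribution vanishes, so $\mu$ is quiet.

Now suppose that $\mu$ is quiet, and write $\bar g(u)=g(\bar u)$. If $\beta\ne0$, the projection $(\beta\otimes\beta+\bar\beta\otimes\bar\beta)/2$ of $\beta\otimes\beta$ on $\mathcal W$ is nonzero, as its diagonal shows. By~\eqref{eq:lin}, $\sqrt n(\Psi-1)$ then has a nondegenerate Gaussian limit, and the term $j=2$ of~\eqref{eq:norm} diverges. So $\mu$ is regular.

By~\eqref{eq:quad}, $m(\Psi-1)$ converges in distribution to $Q=\sum_i\theta_iG_i^2$, where the $G_i$ are independent standard Gaussians and the $\theta_i$ are the eigenvalues of the form $r\binom k2K\otimes K$ on $\mathcal W$. Fatou's lemma gives $\ex[Q^j]/j!\le C^2$ for all even $j$. Hence $\ex[\cosh sQ]<\infty$ for $0<s<1$, which forces $\theta_i\le1/2$ for all $i$. Let $g$ be a unit eigenfunction of $K$ of mean zero with eigenvalue $\pm\lambda$. The vector $g\otimes g+\bar g\otimes\bar g\in\mathcal W$ has squared norm at most $4$, and on it the form $K\otimes K$ takes the value
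\[
\langle g,Kg\rangle^2+2\langle g,K\bar g\rangle^2+\langle\bar g,K\bar g\rangle^2\ge\lambda^2\enspace.
\]
Thus $r\binom k2\lambda^2/4\le1/2$, as claimed.
\end{proof}

If $\bar g=\pm g$, the last display equals $4\lambda^2$, and the constant $4$ in the proposition improves to $1$. This happens for a complementary pair, which is regular with $\lambda=1/(2^{k-1}-1)$. It also happens for several independent pairs, with the same $\lambda$, since $\nu$ is then a product over the pairs. All these designs are therefore quiet below the density
\begin{equation}\label{eq:pair}
\frac{(2^{k-1}-1)^2}{k(k-1)}
\end{equation}
and not above it. For $k=3$ this density is $3/2$.

\subsection{A polynomial-time test}

\begin{proposition}\label{prop:test}
For each $r$ there is a polynomial-time test that, with probability $1-o(1)$, rejects a 0-hidden formula and accepts a formula hiding any $A_1,\dots,A_t$ whose distribution of literal types satisfies $r\kappa^2\ge49$.
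\end{proposition}

\begin{proof}
For literals $\ell,\ell'$, let $M_{\ell\ell'}$ be the fraction of clauses that begin with $\ell,\ell'$, minus $1/(2n)^2$. Let $\|M\|_*$ be the maximum of $g^TMh$ over $g,h\in[-1,1]^{2n}$, which is attained at sign vectors. By Grothendieck's inequality, semidefinite programming finds a number between $\|M\|_*$ and $2\|M\|_*$ in polynomial time~\cite{an}. We accept if this number exceeds $6/\sqrt r$.

For a 0-hidden formula, Hoeffding's inequality gives $\Pr[\|M\|_*>3/\sqrt r]\le16^ne^{-9m/(2r)}=o(1)$. For a formula with hidden assignments, take $g,h$ with $B(g,h)=\kappa$ and values in $[-1,1]$, viewed as functions of literals. Then $g^TMh$ is an average of $m$ independent bounded terms of mean $\kappa\ge7/\sqrt r$, and we accept with probability $1-o(1)$.
\end{proof}

\section{The limits of cancellation}
\label{sec:limits}

In this section we bound $\kappa$ from below for every design. Since $\kappa\le\lambda$, the two bounds that follow, together with Propositions~\ref{prop:ks} and~\ref{prop:test}, prove the upper bounds of Theorem~\ref{thm:main} and all of Theorem~\ref{thm:test}.

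\subsection{Clauses of any length}

The generator never discards a clause containing two literals of complementary types. This alone prevents perfect cancellation.

\begin{proposition}\label{prop:anyk}
Every design has $\kappa\ge2^{-t-k}$.
\end{proposition}

\begin{proof}
Let $g:\{0,1\}^t\to\{\pm1\}$ be uniformly random. Then, by~\eqref{eq:Z},
\[
\ex_g[B(g,\bar g)]=\Pr_\nu[u_2=\bar u_1]-\sum_u\mu(u)^2=\Bigl(\frac1Z-1\Bigr)\sum_u\mu(u)^2\ge2^{-k}2^{-t}\enspace.\qedhere
\]
\end{proof}

\subsection{Clauses of length three}

For $k=3$ much more is true. By Feige's 3XOR principle~\cite{feige}, if the correlation is small then each hidden assignment satisfies an odd number of literals in almost every clause. Two types in a clause then nearly determine the third. We will show that this makes nearly complementary pairs of types so common that the clauses built on them violate the same principle.

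\begin{proposition}\label{prop:three}
For $k=3$ and all sufficiently large $t$, every design has $\kappa>(\log_2t)/(24t)$.
\end{proposition}

The finitely many remaining values of $t$ are covered by Proposition~\ref{prop:anyk}, at the expense of the constant.

\begin{proof}
We add types modulo $2$ and write $|u|$ for Hamming weight. Call a coordinate $a$ \emph{even} for the triple $(u,v,w)$ if $u_a+v_a+w_a=0$. Let $N=|u+v+w+\one|$ be the number of even coordinates.

\emph{Even coordinates are rare.} Let $s_a(u)$ be $1$ if $u_a=1$ and $-1$ otherwise, so that $\mu(s_a)=0$. The values $x,y,z$ of $s_a$ on an allowed triple satisfy $(1-x)(1-y)(1-z)=0$, that is,
\[
1-xyz=(x+y+z)-(xy+yz+zx)\enspace.
\]
The left side is $2$ if $a$ is even and $0$ otherwise. Each of the six terms on the right has expectation at most $\kappa$ in absolute value. Hence
\begin{equation}\label{eq:even}
\Pr_\nu[a\text{ is even}]\le3\kappa\qquad\text{and}\qquad\ex_\nu[N]\le3\kappa t\enspace.
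\end{equation}

\emph{A random type is often true on a given small set.} For a nonempty set $S$ of coordinates let $s_S=\prod_{a\in S}s_a$. By~\eqref{eq:even}, $s_S(w)=s_S(u)s_S(v)$ except with $\nu$-probability $3|S|\kappa$. Therefore
\[
\mu(s_S)\ge\ex_\nu[s_S(w)]-\kappa\ge\ex_\nu[s_S(u)s_S(v)]-(6|S|+1)\kappa\ge\mu(s_S)^2-(6|S|+2)\kappa\ge-8|S|\kappa\enspace.
\]
It follows that for every set $J$ of coordinates,
\begin{equation}\label{eq:true}
\Pr_\mu[w_a=1\text{ for all }a\in J]=2^{-|J|}\sum_{S\subseteq J}\mu(s_S)\ge2^{-|J|}-8|J|\kappa\enspace.
\end{equation}

\emph{Close pairs of types are common.} Let $D=\lfloor6\kappa t\rfloor$. By~\eqref{eq:even} and Markov's inequality, $\Pr_\nu[N\le D]\ge1/2$, so three independent types have $N\le D$ with probability at least $Z/2$. Fix a value of $w$ for which this remains true, and write $u\sim v$ if $|u+v+w+\one|\le D$. This relation is symmetric. Let $p(u)=\mu(\{v:v\sim u\})$.

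If $u\sim v\sim u'$ then $|u+u'|\le2D$. So the ball of radius $2D$ around $u$ has measure at least $p(v)$ for every $v\sim u$. Averaging over these $v$ and then over $u$, we find
\begin{equation}\label{eq:close}
\Pr_{\mu^2}\bigl[|u+u'|\le2D\bigr]\ge\sum_{u\sim v}\mu(u)\mu(v)\frac{p(v)}{p(u)}\ge\sum_{u\sim v}\mu(u)\mu(v)\ge\frac Z2\enspace.
\end{equation}
The sums run over ordered pairs in the support of $\mu$. The middle step pairs $(u,v)$ with $(v,u)$ and uses $x+1/x\ge2$.

\emph{Close pairs produce many even coordinates.} Suppose that $\kappa\le(\log_2t)/(24t)$, so that $2D\le\frac12\log_2t$. Let $u,u'$ differ on a set $J$ of at most $2D$ coordinates, let $a\notin J$, and let $w$ be $1$ on $J\cup\{a\}$. Then $(u,\bar u',w)$ is allowed, and $a$ is even for it. Since $\bar u'$ has the same distribution as $u'$, we may sum over $a$ and apply~\eqref{eq:true} and~\eqref{eq:close} to get, for large $t$,
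\[
\ex_\nu[N]\ge\frac1Z\cdot\frac Z2\,(t-2D)\bigl(2^{-2D-1}-8(2D+1)\kappa\bigr)\ge\frac{\sqrt t}{5}\enspace.
\]
But~\eqref{eq:even} gives $\ex_\nu[N]\le(\log_2t)/8$, a contradiction.
\end{proof}

\section{Quiet designs}
\label{sec:designs}

In this section we construct regular designs with small $\lambda$. It is convenient to describe them by \emph{labels}. We give a finite set of labels with a negation operation, and $t$ Boolean functions of a label, each of which is complemented by negation. The design is the joint distribution of these functions at a uniformly random label. Every function of a type is a function of a label with the same mean and norm, so it suffices to prove regularity and to bound $\lambda$ for labels.

In both constructions a group acts transitively on the labels. If it preserves a set $\mathcal E$ of $k$-tuples, then each entry of a random tuple in $\mathcal E$ is uniform. For the set of allowed tuples, this gives regularity. For any invariant $\mathcal E$ and independent uniform labels $x_1,\dots,x_k$, the Cauchy--Schwarz inequality then gives
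\begin{equation}\label{eq:exc}
\ex\bigl[\one_{\mathcal E}\,|g(x_1)h(x_2)|\bigr]\le\Pr[\mathcal E]\,\|g\|\,\|h\|\enspace,
\end{equation}
which lets us set aside exceptional clauses by counting them.

\subsection{Clauses of length three}

Three nonconstant affine functions over $\F_2$ have no common zero if and only if two of them sum to the constant $1$, or all three do. We call the first case a \emph{clash}. It is tempting to use affine functions as labels and points as hidden assignments, as in the Hadamard code, because two members of a random triple with sum $1$ are nearly independent. But clashes are about three times as numerous as such triples. To make them rare, we give each label many affine functions, and one more that combines all of these except one.

\begin{proposition}\label{prop:design3}
For $k=3$ and every $R=2^d\ge8$ there is a regular design with $t=O(R\log R)$ and $\lambda=O(1/R)$.
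\end{proposition}

\begin{proof}
There are $b=2(R-1)$ nonconstant affine functions on $\F_2^d$. A label consists of $R$ such functions $f_1,\dots,f_R$, a \emph{class} $i\in\{1,\dots,R\}$ and a bit $\sigma$. With it we associate the nonconstant affine function
\[
f_0(z_1,\dots,z_R)=\sigma+\sum_{j\ne i}\bigl(f_j(z_j)+f_j(0)\bigr)
\]
on $(\F_2^d)^R$. The class is the only block of variables on which $f_0$ does not depend. Negation adds $1$ to $\sigma,f_1,\dots,f_R$, and hence to $f_0$.

A space $\F_2^s$ has at most $2^{3(s+1)}$ affine subspaces of codimension at most $3$, each of density at least $1/8$. By a random choice, some set of $O(s)$ points meets them all. Fix such a set $P_j$ in the domain of $f_j$ for each $0\le j\le R$. We hide one assignment for each $j$ and each $z\in P_j$, giving a label the value $f_j(z)$. Then $t=O(Rd)$. Using primes for the second and third label, a triple of labels is allowed if and only if $f_j,f'_j,f''_j$ have no common zero for any $0\le j\le R$.

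Call a triple \emph{typical} if its classes $i,i',i''$ are distinct, $f_0+f'_0+f''_0=1$, and for each $j\ge1$ the $j$th functions of the labels whose class is not $j$ sum to $1$. Typical triples are allowed. Given the last condition, the second says just that $\sigma+\sigma'+\sigma''=1$.

Consider three operations on labels. We can permute the indices $1,\dots,R$. We can compose $f_j$, for one $j\ge1$, with an invertible affine map, which composes $f_0$ with an invertible linear map. Finally, we can translate the argument of $f_0$, changing only $\sigma$. These operations preserve both the allowed and the typical triples, and they generate a transitive group. So the design is regular.

\emph{Almost all allowed triples are typical.} In a typical triple with given classes, there are $b^2$ choices of $(f_j,f'_j,f''_j)$ if $j$ is one of the classes, and $b(b-2)$ otherwise. So the number of typical triples is
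\[
4R(R-1)(R-2)\,b^{2R}(1-2/b)^{R-3}=\Omega(R^3b^{2R})\enspace.
\]
In any allowed triple there are at most $4b^2$ choices of $(f_j,f'_j,f''_j)$ for each $j \ge 1$. The allowed triples that are not typical are of three kinds.
\begin{enumerate}
\item There is a clash at $j=0$, say $f'_0=f_0+1$. Then $i'=i$, and for each $j\ge1$ other than $i$ we have either $f'_j=f_j+1$, or $f'_j=f_j$ and $f''_j=f_j+1$. The number of such triples is $O\bigl(R^2b^2(b^2+b)^{R-1}\bigr)=O(R^2b^{2R})$.
\item We have $f_0+f'_0+f''_0=1$, and two classes coincide. Then all three do. In every other block the linear parts sum to zero, so there is no clash and $f_j+f'_j+f''_j=1$. The number of such triples is $O(Rb^{2R})$.
\item We have $f_0+f'_0+f''_0=1$, and the classes are distinct. As before, $f_j+f'_j+f''_j=1$ for $j\notin\{i,i',i''\}$. In block $i$ the functions $f'_i,f''_i$ have the same linear part. Besides the $b^2$ typical choices, this leaves only the $b$ choices with $f'_i=f''_i=f_i+1$. The same holds in blocks $i'$ and $i''$. So these triples number $(1+1/b)^3-1=O(1/R)$ times the typical ones.
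\end{enumerate}
Together they form a fraction $O(1/R)$ of the allowed triples. By~\eqref{eq:exc} they contribute $O(1/R)$ to $\lambda$.

\emph{Typical triples have small correlation.} Let $g,h$ have mean zero and norm at most $1$, and evaluate them at the first two labels of a random typical triple. The bits $\sigma,\sigma'$ are uniform and independent of each other and of the rest of these labels, so we may average them out. Decompose the restriction of $g$ to class $i$ orthogonally as $\sum_Sg_{i,S}$, over $S\subseteq\{1,\dots,R\}$, where $g_{i,S}$ depends only on the $f_j$ with $j\in S$ and has mean zero in each of them. Do the same for $h$.

Given the classes, the pairs $(f_j,f'_j)$ for $j\ge1$ are independent and have uniform marginals. For $j\in\{i,i'\}$ the two functions are independent. For $j=i''$ they are complementary. For all other $j$ they are uniform subject to having different linear parts, out of $R-1$ possible ones. The maximal correlation $\lambda_j$ between mean-zero functions of $f_j$ and of $f'_j$ is accordingly $0$, $1$ or $1/(R-2)$. Only components with the same $S$ are correlated, and
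\[
\bigl|\ex[g_{i,S}\,h_{i',S}\mid i,i',i'']\bigr|\le\|g_{i,S}\|\,\|h_{i',S}\|\prod_{j\in S}\lambda_j\enspace.
\]
We now sum over $S$, average over the classes, and apply Cauchy--Schwarz to three groups of terms. Since $\sum_ig_{i,\emptyset}=0$, the empty set contributes $-\sum_ig_{i,\emptyset}h_{i,\emptyset}/(R(R-1))$, of absolute value at most $1/(R-1)$. The set $S=\{i''\}$ contributes at most $1/(R-2)$, because given $i,i'$ a fixed singleton equals $\{i''\}$ with probability at most $1/(R-2)$. All other sets have $\prod_{j\in S}\lambda_j\le1/(R-2)$, and together contribute at most $1/(R-2)$. Hence $\lambda=O(1/R)$.
\end{proof}

Repeating an assignment changes nothing, so for large $t$ we may take $R=\Theta(t/\log t)$. Proposition~\ref{prop:ks} then gives the lower bound on $r_3(t)$ in Theorem~\ref{thm:main}. For bounded $t\ge2$ it follows from~\eqref{eq:pair}.

\subsection{Longer clauses}

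With four literals the 3XOR principle no longer applies. The four lines through a point cover the plane $\F_3^2$, so four pairwise independent events of probability $1/3$ can cover a probability space. We can therefore satisfy pairwise independent clauses with \emph{partial} assignments that make a third of the literals true, make a third false, and leave a third unset. By filling in the unset literals at random, we make complementary types far rarer than these clauses.

\begin{proposition}\label{prop:design4}
Fix $k\ge4$. For all large $d$ there is a regular design with $t=O(d)$ and $\lambda=O(3^{-d/4})$. The implied constants depend only on $k$.
\end{proposition}

Let $q=3^d$. Regard $V=\F_q^3$ as a vector space over $\F_3$, of size $N=q^3$. From now on, linear dependence is always over $\F_3$. Let $X=\{(\gamma,v,w)\in V:\gamma\ne0\}$, and define
\[
\phi(\gamma,v,w)=\Tr(vw/\gamma)\in\F_3
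\]
on $X$, where $\Tr$ is the trace from $\F_q$ to $\F_3$. Put $\phi=0$ outside $X$. Let $\mathcal P$ be the set of functions $\phi+\ell$ on $X$, where $\ell:V\to\F_3$ is linear. Every $p\in\mathcal P$ satisfies $p(-x)=-p(x)$, and we read its values $1,-1,0$ as true, false and unset.

The invertible linear maps taking $(\gamma,v,w)$ to
\begin{equation}\label{eq:maps}
(c\gamma,cv,w)\ \ (c\ne0),\qquad(\gamma,v+c\gamma,w),\qquad(\gamma,v,w+c\gamma)\enspace,
\end{equation}
for $c\in\F_q$, change $\phi$ on $X$ by $0$, $\Tr(cw)$ and $\Tr(cv)$ respectively. So they permute $\mathcal P$. They generate a group that is transitive on $X$.

Say that a tuple of elements of $X$ \emph{covers} if every $p\in\mathcal P$ equals $1$ at one of its entries. A \emph{pencil} is a covering $4$-tuple whose entries span a plane and are pairwise nonproportional. The \emph{relations} of $(x_1,\dots,x_k)$ are the vectors $y\in\F_3^k$ with $\sum_iy_ix_i=0$. We first show that pencils account for all covering tuples with few relations.

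\begin{lemma}\label{lem:pencil}
If a tuple covers and its space of relations has dimension $j\le2$, then four of its entries form a pencil.
\end{lemma}

\begin{proof}
Let $c_1,\dots,c_k\in\F_3^j$ be the columns of a matrix whose rows are a basis of the relations. As $p$ ranges over $\mathcal P$, the vector $(p(x_i))_i$ ranges over all solutions $a\in\F_3^k$ of $\sum_ia_ic_i=\sum_i\phi(x_i)c_i$. So the tuple covers if and only if $\sum_i\phi(x_i)c_i$ lies outside the sumset
\[
\Sigma=\{0,-c_1\}+\dots+\{0,-c_k\}\enspace.
\]
In particular $\Sigma\ne\F_3^j$, so $j\ne0$. Deleting the entries with $c_i=0$ affects neither the relations nor this criterion, so we assume that there are none.

Since no $x_i$ is zero, every nonzero relation has at least two nonzero coefficients. Also, two proportional columns contribute a whole line to $\Sigma$. These two facts rule out $j=1$. For $j=2$ they rule out proportional columns. Indeed, at least two further columns would lie outside their line, and these would fill the quotient by that line, giving $\Sigma=\F_3^2$.

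So the columns are pairwise nonproportional, and there are three or four of them. If there are three, the entries span a line and all equal $\pm x$ for some $x$. A function $p$ with $p(x)=0$ then shows that the tuple does not cover. So there are four entries, and they span a plane. Every nonzero relation has at most one zero coefficient, so no two entries are proportional.
\end{proof}

Next we count the pencils that begin with a given pair $x,y\in X$. There are none unless $x,y$ are independent and $x\pm y\in X$. In that case the other entries must be $\epsilon_+(x+y)$ and $\epsilon_-(x-y)$, in either order, for some signs $\epsilon_\pm$. Put
\[
\delta_+=\phi(x+y)-\phi(x)-\phi(y)\enspace,\qquad\delta_-=\phi(x-y)-\phi(x)+\phi(y)\enspace.
\]
The pair $(p(x),p(y))$ takes all values in $\F_3^2$, and neither $x$ nor $y$ is true at the four points of $\{0,-1\}^2$. The entry $\epsilon_\pm(x\pm y)$ is true on the line $p(x)\pm p(y)=\epsilon_\pm-\delta_\pm$. Two such lines contain all four points exactly when they are $p(x)+p(y)=-1$ and $p(x)-p(y)=0$. So we need $\epsilon_+=\delta_+-1$ and $\epsilon_-=\delta_-$, and both must be nonzero.

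We have shown that $x,y$ begin exactly $2W(x,y)$ pencils, where $W$ is the indicator that $x,y$ are independent, $x\pm y\in X$, $\delta_+\ne1$ and $\delta_-\ne0$. The next lemma says that $W$ is quasirandom. Its proof is the usual argument with second differences, as in~\cite{gowers}.

\begin{lemma}\label{lem:W}
For independent uniform $x,y\in X$ and all real $g,h$,
\[
\bigl|\ex[(W(x,y)-4/9)\,g(x)h(y)]\bigr|=O(q^{-1/4})\,\|g\|\,\|h\|\enspace.
\]
\end{lemma}

\begin{proof}
Extend $g,h$ by zero and average over $V$ instead, which costs a constant factor. The indicator of $\{\delta_+\ne1,\ \delta_-\ne0\}$ differs from $W$ on a fraction $O(1/q)$ of the pairs. By Cauchy--Schwarz, replacing $W$ by it causes an error $O(q^{-1/2})\|g\|\|h\|$. Let $\omega=e^{2\pi i/3}$. This indicator equals $4/9$ plus a combination, with bounded coefficients, of the eight functions $\omega^{a\delta_++a'\delta_-}$ with $(a,a')\ne(0,0)$. Unimodular factors depending on $x$ alone or on $y$ alone do not affect operator norms. So it suffices to bound the operator norm of the kernel
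\[
G(x,y)=\omega^{a\phi(x+y)+a'\phi(x-y)}\enspace.
\]
The fourth power of this norm is at most
\[
\ex_{x,y,\tau,\tau'}\Bigl[G(x,y)\,\overline{G(x+\tau,y)}\,\overline{G(x,y+\tau')}\,G(x+\tau,y+\tau')\Bigr]\enspace.
\]
Since $x+y$ and $x-y$ are independent, for fixed $\tau,\tau'$ the average splits into two factors. Keep one whose coefficient $a$ or $a'$ is nonzero, and bound the other by $1$. After conjugating, or replacing $\tau'$ by $-\tau'$, if necessary, we are left with
\begin{equation}\label{eq:second}
\ex_{\tau,\tau'}\Bigl|\ex_z\bigl[\omega^{\phi(z)-\phi(z+\tau)-\phi(z+\tau')+\phi(z+\tau+\tau')}\bigr]\Bigr|\enspace.
\end{equation}

Write $z=(\gamma,v,w)$, and let $\eta,\eta'$ be the first coordinates of $\tau,\tau'$. Except with probability $O(1/q)$, none of the seven factors in
\[
\theta=\frac{\eta\,\eta'\,(2\gamma+\eta+\eta')}{\gamma(\gamma+\eta)(\gamma+\eta')(\gamma+\eta+\eta')}
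=\frac1\gamma-\frac1{\gamma+\eta}-\frac1{\gamma+\eta'}+\frac1{\gamma+\eta+\eta'}
\]
vanishes. The exponent is then $\Tr(\theta vw+\theta_1v+\theta_2w+\theta_3)$, where $\theta\ne0$ and the coefficients do not depend on $v,w$. The average over $v$ is zero unless $w=-\theta_1/\theta$. So~\eqref{eq:second} is $O(1/q)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:design4}]
A label is a pair $(x,\xi)$, where $x\in X$ and $\xi\in\{1,\dots,N^2\}$. Its negation is $(-x,\xi)$. We apply the terms above to tuples of labels through their first components. To draw an assignment, choose $p\in\mathcal P$ uniformly. Make $(x,\xi)$ true if $p(x)=1$ and false if $p(x)=-1$. For each pair of opposite labels with $p(x)=0$, let an independent fair coin decide which is true.

Every such assignment satisfies a $k$-tuple of labels that covers or contains two opposite labels. Any other tuple is violated with probability at least $6^{-k}$. Indeed, some member of $\mathcal P$ makes no entry true, $p$ agrees with it on all entries with probability at least $3^{-k}$, and the coins then make the unset entries false with probability at least $2^{-k}$. There are at most $N^{3k}$ tuples. So by a union bound we can fix $t=\lceil3k6^k\ln N\rceil=O(d)$ assignments for which a tuple is allowed \emph{if and only if} it covers or contains two opposite labels. This condition is preserved by the maps~\eqref{eq:maps} and by permutations of the $\xi$, so the design is regular.

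Now draw $k$ independent uniform labels. Let $\mathcal E$ be the invariant event that two of them are opposite, or that the relations have dimension at least $3$. Two given labels are opposite with probability $1/(|X|N^2)$. Three given independent relations hold with probability $N^{-3}$ in $V^k$, and $|X|\ge2N/3$. Hence $\Pr[\mathcal E]=O(N^{-3})$.

Let $Y$ be the number of sets of four positions that hold a pencil. The relations of a pencil form a plane whose support is all four positions. So two pencils in different sets of positions give relations of dimension at least $3$. With Lemma~\ref{lem:pencil}, this shows that $\psi=Y$ outside $\mathcal E$. Also, Lemma~\ref{lem:W} with $g=h=1$ gives
\[
Z\ge\Pr[\text{the first four labels form a pencil}]=\frac{2\,\ex[W]}{|X|^2}=\Omega(N^{-2})\enspace.
\]

Let $g$ and $h$ be functions of the first and second label, of mean zero and norm at most $1$. A set of four positions that omits position $1$ or $2$ contributes nothing to $\ex[Ygh]$. A set that contains both contributes $2|X|^{-2}\ex[Wgh]$. This is $O(N^{-2}q^{-1/4})$, by Lemma~\ref{lem:W} applied to the averages of $g$ and $h$ over $\xi$. Since $|\psi-Y|\le\binom k4\one_{\mathcal E}$, inequality~\eqref{eq:exc} gives
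\[
|B(g,h)|=\frac{|\ex[\psi gh]|}{Z}=O\bigl(q^{-1/4}+N^{-1}\bigr)=O(3^{-d/4})\enspace.\qedhere
\]
\end{proof}

By Proposition~\ref{prop:ks} this design is quiet up to density $\Omega(3^{d/2})$, which gives $r_k(t)\ge2^{c_kt}$ for large $t$. For bounded $t\ge2$ we use a complementary pair and decrease $c_k$, noting that~\eqref{eq:pair} exceeds $2$ when $k\ge4$. This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusions}

We have shown that the cancellation discovered in~\cite{ajm} extends well beyond one complementary pair. With no reweighting of clauses, a constant number of assignments can conceal one another from low-degree tests at any constant density, although no fixed number suffices for all densities. The number required separates 3-SAT from all longer clause lengths: it is $\Theta(\sqrt r\log r)$ for $k=3$ and $\Theta(\log r)$ for each $k\ge4$.

We leave the following questions open.
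\begin{enumerate}
\item For $k\ge4$, does $r_k(t)^{1/t}$ converge, and to what? Our constant $c_k$ is far from the upper bound.
\item What is the least $t$ for which $r_3(t)$ exceeds the 3-SAT threshold? We have not optimized constants or run experiments, and a small design of this kind could be a useful benchmark.
\item Can $O(\log n)$ assignments be hidden quietly in 4-SAT formulas with $n^{1+\epsilon}$ clauses? Our analysis keeps $t$ fixed.
\item Theorem~\ref{thm:test} only detects the hidden assignments. Can a nearly satisfying assignment be found efficiently in every 3-SAT formula hiding $t$ assignments, with high probability, at some density polynomial in $t$?
\end{enumerate}

\end{document}
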